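# The optimal failure probability for learning random log-depth decision trees with statistical queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Jackson and Servedio showed that, in three models of random log-depth decision trees, all but an inverse polynomial fraction of the trees can be learned in polynomial time under the uniform distribution. We determine how small this fraction can be made by statistical query algorithms of polynomial cost, for trees over $n$ variables with room for $s$ leaves, where $\log^2 n\le s\le \mathrm{poly}(n)$.

For exact learning an inverse polynomial fraction is unavoidable, and reaching $n^{-C}$ for a large constant $C$ costs $n^{\Theta(\log C)}$. For constant error $\epsilon<1/2$, the optimal fraction is $2^{-2\epsilon s}$ in the complete and uniform models and $n^{-2\epsilon s\,\phi(\log_n s)}$ in the balanced model, up to a factor arbitrarily close to 1 in the exponent. Here $\phi$ is an explicit piecewise linear function. The upper bounds are attained by a polynomial time algorithm that outputs a decision tree.

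**Keywords:** PAC learning, decision trees, statistical queries, large deviations

## 1 Introduction

Decision trees of depth $O(\log n)$ can be learned from random examples in time $n^{O(\log n)}$ [6]. Since they can compute parities of $\log n$ variables, no statistical query (SQ) algorithm does substantially better, even under the uniform distribution [3]. For arbitrary distributions, Vardi [15] recently ruled out all polynomial time algorithms under a subexponential LWE assumption.

Typical instances are easier. Jackson and Servedio [9] introduced three models of random log-depth trees, called *complete*, *balanced* and *uniform*. For every constant $C$ they gave a polynomial time algorithm that learns all but an $n^{-C}$ fraction of the trees in each model from uniform examples. Results in the same spirit are known for random DNF formulas [8, 14], and for arbitrary trees under randomly perturbed product distributions [10]. Angluin, Eisenstat, Kontorovich and Reyzin [1] noted that the algorithm of [9] can be run with statistical queries. They also proved that random trees cannot be learned with polynomially many such queries when the example distribution is arbitrary.

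Under the uniform distribution, then, an efficient SQ learner must miss some trees, and it need not miss more than an inverse polynomial fraction. We know of no earlier work that locates the truth between these two statements.

### 1.1 Our approach and results

The *exceptional fraction* of a learner is the probability, over the choice of the tree, that it does not reach error $\epsilon$. Let $s$ be the number of leaves in a complete tree of the given depth, and assume $\log^2 n\le s\le n^c$ for a constant $c$.

Define $\phi(t)=1/2$ for $t\le 1$ and $\phi(j)=2^{-j}$ for integers $j\ge1$, and let $\phi$ be linear between consecutive integers. Put $I(0)=0$ and, for $N>0$,

$$
I(N)=\begin{cases} N & \text{in the complete and uniform models,}\\ N\,\phi(\log_n N)\,\log n & \text{in the balanced model.}\end{cases}
$$

Fix $\gamma>0$ and a sufficiently large constant $A$, and consider learners that make $n^A$ queries of tolerance $n^{-A}$. Our main result is that, for every $0\le\epsilon\le\frac12-\gamma$, the smallest exceptional fraction they can achieve is

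$$
n^{-2^{\Theta(A)}}\cdot 2^{-(1\pm\gamma)\,I(2\epsilon s)} .
$$

The upper bound is Theorem 8 and the lower bound is Theorem 10. Together they have three consequences.

First, the inverse polynomial fraction in [9] is optimal for efficient SQ learners when $\epsilon\le 1/s$. A negligible fraction becomes possible exactly when $\epsilon s=\omega(\log n)$ in the complete and uniform models, and when $\epsilon s=\omega(1)$ in the balanced model.

Second, the models behave differently, although [9] proves the same guarantee for all three. For constant $\epsilon$ and $s=n,n^2,n^3$, the optimal fraction in the balanced model is about $n^{-\epsilon s}$, $n^{-\epsilon s/2}$ and $n^{-\epsilon s/4}$ respectively. In the other two models it is about $2^{-2\epsilon s}$ in each case.

Third, the result bears on a question in [9] about non-uniform distributions over trees. Our algorithm reaches error $\epsilon$ with high probability under *every* distribution whose density relative to one of the models is at most $2^{(1-\gamma)I(2\epsilon s)}$. No efficient SQ learner can do so for all densities up to $n^{O(1)}2^{(1+\gamma)I(2\epsilon s)}$.

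In the complete and uniform models, the lower bound extends to all polynomial time algorithms if juntas are hard to learn weakly (Theorem 12).

The algorithm of [9] starts by finding the root, and its analysis needs the top of the tree to be typical. At the probabilities we consider, the top may be arbitrary. We therefore start from small subtrees at the bottom. If such a subtree has a Fourier monomial that rarely occurs elsewhere, then that monomial reveals the whole path above it. Growing a term from a few of its variables is familiar from work on random DNF [8, 14]. The main work here is to find the exact exponential rate at which this fails, and to build hard trees at the same rate.

Section 2 fixes notation and Section 3 gives Fourier properties of small trees. The algorithm appears in Section 4 and is analyzed in Sections 5 and 6. Sections 7 and 8 contain the lower bounds, and Section 9 lists open questions.

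## 2 Preliminaries

Logarithms are to base 2 unless indicated. A complete tree of depth $d$ in the sense of [9] reads $h=d+1$ variables on each path and has $s=2^h$ leaves. Throughout, $\log^2n\le s\le n^c$ for a fixed integer $c\ge 1$, and $n$ is sufficiently large in terms of all constants. No variable appears twice on a path. Leaves have *height* 0 and the root has height $h$. Note that $\phi$ is non-increasing and $\frac14$-Lipschitz.

In the *complete* model the internal nodes are labeled from the top down, each with a uniformly random variable not used above it. The leaves get independent uniform signs. The *balanced* model is the same, except that each pair of sibling leaves gets opposite signs, in random order. In both models each label is uniform over at least $n/2$ variables, given the earlier labels.

The *uniform* model is the uniform distribution on all trees that read at most $h$ variables on each path. Let $U_j$ be the number of trees over $n-h+j$ variables that read at most $j$ variables on each path. By [9, Observation 30], the following process gives the same distribution on functions.

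1. Label a complete tree as above.
2. *Mark* each node of height $j\ge1$ independently with probability $2/U_j$.
3. Give all leaves under a highest marked node one common random sign, and give the other leaves independent signs.

We always use this description, so all our target trees are complete. Counting complete trees gives

$$U_j\ge (n/2)^{2^j-1}\,2^{2^j}.\tag{1}$$

In particular, a node is marked with probability at most $1/n$. Let $\mu_j$ be the largest probability of a sign pattern in a subtree of height $j$ with no mark above it. Then $\mu_0=1/2$ and $\mu_j\le 1/U_j+\mu_{j-1}^2$, so by induction

$$\mu_j\le 2^{-2^j}(1+2/n)^{2^j-1}.\tag{2}$$

A *monomial* of $g:\{-1,1\}^n\to\mathbb R$ is a set $S$ of variables with $\hat g(S)\ne0$. A variable is *relevant* if it lies in some monomial. If $g$ is computed by a tree of height $j$, then each monomial is contained in the variables of one path. There are at most $4^j$ monomials, and all coefficients are multiples of $2^{-j}$.

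A *cube* $\rho$ is a partial assignment, and $f_\rho$ is the corresponding restriction of $f$. For a node $v$, we write $X_v$ for the set of variables strictly above $v$, $\rho_v$ for the assignment to $X_v$ that leads to $v$, and $g_v$ for the function computed at $v$. A set of variables *occurs* in a subtree if all its members appear on one path of that subtree.

A *statistical query* [11] of tolerance $\tau$ is a function $\psi:\{-1,1\}^n\times\{-1,1\}\to[-1,1]$. The oracle may return any number within $\tau$ of $\mathbf E[\psi(x,f(x))]$, where $x$ is uniform and $f$ is the target. A learner has *cost* $n^A$ if it makes at most $n^A$ queries, each of tolerance at least $n^{-A}$.

A learner *misses* $f$ if, for some valid oracle, its hypothesis has error greater than $\epsilon$ with probability at least $1/2$. The same definition applies to a learner that uses random examples. The exceptional fraction is the probability that a target drawn from the model is missed.

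## 3 Fourier properties of small trees

The first two lemmas are proved in Appendix A. Lemma 1 is essentially due to Chen and Moitra [5].

**Lemma 1** *A nonzero linear combination of $m$ indicator functions of cubes has a monomial of size at most $\log_{3/2}m$.*

**Lemma 2** *Suppose that at most $4B$ nodes of a tree share their label with another node, where $B\ge1$. Then every relevant variable lies in a monomial of size at most $2\log B+8$.*

The next lemma is the source of the function $\phi$. Like the theorem of Nisan and Szegedy [13], it bounds a number of variables in terms of degree. Here the variables have weights, and irrelevant variables are counted too.

**Lemma 3** *Give each variable a weight in $[0,1]$. Let $T$ be a balanced tree of height $j\ge1$ in which every monomial has total weight at most $t$. Then the distinct variables of $T$ have total weight at most $2^j(1-\phi(t))$.*

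**Proof:** For $0\le D\le1$ let $G_j(D)=2^{j-1}-1+D$. For $D\ge1$ let

$$G_j(D)=\max\Big\{\sum_{i=1}^j2^{j-i}y_i\ :\ y\in[0,1]^j,\ \sum_i y_i\le D\Big\}.$$

The two definitions agree at $D=1$, and $G_j$ is non-decreasing. The maximum is attained by filling $y_1,y_2,\dots$ in order, so $G_j(D)\le2^j(1-\phi(D))$ for all $D$.

Let $W$ be the total weight of the distinct variables of $T$, and let $D$ be the largest weight of a monomial. We show by induction that $W\le G_j(D)$. A balanced tree of height 1 computes a literal, so in that case $W=D=G_1(D)$.

Now let $T$ have height $j+1$, with a root variable $x$ of weight $w$. It computes

$$g=\tfrac12(g_++g_-)+\tfrac x2(g_+-g_-),$$

where neither subtree contains $x$. Let $S$ be a heaviest set that is a monomial of $g_+$ or of $g_-$, and let $D'$ be its weight. There are two cases.

- If $\hat g_+(S)\ne\hat g_-(S)$, then $S\cup\{x\}$ is a monomial of $g$. So $D\ge D'+w$, while $W\le2G_j(D')+w$.
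- If $\hat g_+(S)=\hat g_-(S)$, then $S$ is a monomial of $g$ and its variables appear in both subtrees. So $D\ge D'$, while $W\le2G_j(D')-D'+1$.

It remains to check that

$$2G_j(D')+w\le G_{j+1}(D'+w)\qquad\text{and}\qquad 2G_j(D')-D'+1\le G_{j+1}(D').$$

For $D'\ge1$, these follow by appending the coordinate $w$ or $0$, respectively, to an optimal $y$. For $D'<1$, the second is an equality. The left side of the first is then at most $2^j-1+(D'+w)$, and $G_{j+1}(u)\ge2^j-1+u$ for all $0\le u\le2$. ■

## 4 The algorithm

Fix $0<\gamma<1/4$ and $C\ge2$. Let $B$ be the least power of two with

$$\gamma B\,2^{-c-1}\ge c+C+2.\tag{3}$$

Then $\log B\ge c+3$. Let $k$ be the least integer with $k\ge2\log B+8$ and $B^2(1-\gamma/4)^k\le\gamma/4$. For fixed $c$ and $\gamma$ we have $B=O(C)$ and $k=O(\log C)$.

The algorithm is given in Figure 1. As in [9], it knows the depth. It does not need to know $\epsilon$ or the model.

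> **GrowCubes**
>
> 1. Let $\mathcal F_0$ contain only the empty cube.
> 2. For $i=1,2,3$, start with $\mathcal F_i=\mathcal F_{i-1}$. For each cube $\rho$ that extends a member of $\mathcal F_{i-1}$ by at most $k$ literals, and each set $R$ of at most $k$ variables:
>    - Let $V(\rho,R)$ consist of the variables of $\rho$ together with those of all monomials $S$ of $f_\rho$ such that $R\subseteq S$ and $|S|\le k$.
>    - If $|V(\rho,R)|\le(c+2B)\log n$, add to $\mathcal F_i$ every cube that fixes at most $h$ variables, all from $V(\rho,R)$.
> 3. Among decision trees in which the cube of every node lies in $\mathcal F_3$, return one of least error.

Figure 1: The learning algorithm.

Each coefficient $\widehat{f_\rho}(S)$ is a multiple of $2^{-h}$, and $\rho$ fixes at most $h+k$ variables. So one query of tolerance $2^{-2h-k-2}$ determines it exactly. One pair $(\rho,R)$ adds at most $(2e(c+2B)/c)^{c\log n}=n^{O(\log B)}$ cubes, and hence $|\mathcal F_3|\le n^{O(\log C)}$.

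Step 3 is the usual dynamic program over restrictions [12, 2]. The best tree on a cube is either a majority leaf or a split into two members of $\mathcal F_3$. The running time and the cost are therefore $n^{O(\log C)}$, and the output depends only on $f$.

For the analysis we cut the target at a height $a$. The subtrees of height $a$ are called *blocks*, and we name them by their roots. Each has $\Lambda=2^a$ leaves, where

$$\Lambda=B\ \text{ in the balanced model},\qquad B\log n\le\Lambda<2B\log n\ \text{ in the other two}.$$

**Definition 4** A *signature* of a block $z$ is a family $\Sigma_z$ of at most $B^2$ nonempty monomials of $g_z$, each of size at most $\log B$. It must be determined by the block alone. It may be nonempty only if every relevant variable of $g_z$ lies in a monomial of size at most $k$.

Let $a\le b\le h$, and let $w$ be the ancestor of $z$ at height $b$. The *side subtrees* are rooted at the siblings of the nodes on the path from $z$ up to $w$, excluding $w$. The block $z$ is *good at scale $b$* if some $R\in\Sigma_z$ occurs in fewer than $k$ side subtrees. Otherwise it is *bad at scale $b$*.

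**Lemma 5** *Let $z$ be good at scale $b$, and let $w$ be its ancestor at height $b$. Suppose that $\rho_w\in\mathcal F_i$ with $i\le1$. Then $\mathcal F_{i+1}$ contains all cubes on $X_z$. Moreover $z$ is* finished*, meaning that $\mathcal F_3$ contains every cube that fixes at most $h$ variables, each of which is in $X_z$ or relevant to $g_z$.*

**Proof:** Take $R$ as in Definition 4. For each side subtree in which $R$ occurs, add to $\rho_w$ the literal that leads from its parent toward $z$. Call the resulting cube $\rho$.

Write $f_\rho$ as a signed sum of restricted leaf indicators. Leaves in the side subtrees just considered contribute zero. A leaf in any other side subtree does not involve all of $R$, because $R$ does not occur in that subtree and $R\cap X_z=\emptyset$. The leaves under $z$ together contribute $g_z$ times the indicator of the literals of $\rho_z$ that are not in $\rho$.

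So the monomials of $f_\rho$ containing $R$ are exactly the sets $P\cup S$, where $P$ is any set of variables of $X_z$ not fixed by $\rho$, and $S\supseteq R$ is a monomial of $g_z$. Taking $|P|=1$ and $S=R$ shows that $V(\rho,R)\supseteq X_z$. Also $|V(\rho,R)|\le h+\Lambda\le(c+2B)\log n$. This proves the first claim.

In particular $\rho_z\in\mathcal F_{i+1}$. Since $\Sigma_z$ is nonempty, $V(\rho_z,\emptyset)$ consists of $X_z$ and all relevant variables of $g_z$. Its size is again at most $h+\Lambda$, which proves the second claim. ■

## 5 Signatures of random blocks

Let $\kappa(t)=\phi(t)\log n$ in the balanced model and $\kappa(t)=1$ in the other two. By (3),

$$\gamma\,\kappa(t)\Lambda\ge(c+C+2)\log n\qquad\text{for all } t\le c+1.\tag{4}$$

In the uniform model, a block is *lost* if some node strictly above it is marked. In the other models no block is lost.

**Lemma 6** *In each model signatures can be chosen so that the following holds. Let $t\le c+1$, and let $\mathcal D$ be a fixed family of at most $n^t$ sets. Condition on the labels and marks above a block $z$ that is not lost. Then*

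$$\Pr[\Sigma_z\subseteq\mathcal D]\le n^2\,2^{-\kappa(t)\Lambda}.$$

**Proof for the balanced model:** Let $\Sigma_z$ consist of all monomials of $g_z$. These are nonempty because $g_z$ has mean zero. Since $a=\log B$, this is a signature.

The *pattern* of a block records its leaf signs and which nodes have equal labels. There are $O(1)$ patterns. Fix one, with $m$ classes of equally labeled nodes. A block with this pattern is an injective assignment of variables to the classes, and its monomials are the images of a fixed family of subsets of $\{1,\dots,m\}$.

We count the assignments with $\Sigma_z\subseteq\mathcal D$ by the entropy method of Friedgut and Kahn [7]. Assuming there is at least one, let $(Y_1,\dots,Y_m)$ be uniform over them. Give class $i$ the weight

$$w_i=H(Y_i\mid Y_1,\dots,Y_{i-1})/\log n\in[0,1].$$

For a monomial $S$ of the pattern, the tuple $(Y_i)_{i\in S}$ takes at most $a!\,n^t$ values. Conditioning does not increase entropy, so the chain rule gives $\sum_{i\in S}w_i\le t+\log_n a!$. By Lemma 3, the number of assignments is

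$$n^{\sum_iw_i}=O\big(n^{\Lambda(1-\phi(t))}\big).$$

Each labeling has probability at most $(2/n)^{\Lambda-1}$. Summing over patterns gives a total probability of $O(n^{1-\Lambda\phi(t)})$. ■

**Proof for the complete and uniform models:** Call a node of the block a *tip* if its two children compute opposite constants. Call it *unique* if its label appears nowhere else in the block. Let $r=c+3$. The *window* of an internal node consists of that node and its $r-1$ nearest ancestors, provided that they all lie in the block.

Let $v$ be a unique tip with label $x$. The part of $g_z$ that involves $x$ is $\pm x$ times the indicator of the path from $z$ to $v$. Hence the labels on the window of $v$ form a monomial of $g_z$.

Suppose that at most $4B$ nodes are not unique, and that some $2B$ unique tips have pairwise disjoint windows. In this case let $\Sigma_z$ consist of the label sets of the first such collection of windows, in any fixed order. Otherwise let $\Sigma_z=\emptyset$. By Lemma 2, this is a signature.

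Let $J=4B+2^r+2Br2^r$. Fewer than $2^r$ internal nodes lack a window, and each window meets at most $r2^r$ windows. So if at most $4B$ nodes are not unique and there are more than $J$ tips, then a suitable collection can be chosen greedily. Therefore $\Sigma_z\subseteq\mathcal D$ implies one of three events.

1. *More than $4B$ nodes are not unique.* Then at least $2B+1$ nodes repeat an earlier label of the block. This has probability at most $(2\Lambda^2/n)^{2B+1}\le n^{-2B}\le2^{-\Lambda}$.
2. *There are at most $J$ tips.* The nodes that compute non-constant functions are exactly the tips and their ancestors. The sign pattern is thus determined by the tips and by the signs of at most $Ja+1$ maximal constant subtrees. There are at most $2\Lambda^{2J}$ such patterns. By (2), their total probability is at most $4\Lambda^{2J}2^{-\Lambda}$.
3. *Some $2B$ disjoint windows all have their label sets in $\mathcal D$.* This has probability at most $\big(\Lambda\,n^{c+1}r!\,(2/n)^r\big)^{2B}\le n^{-2B}\le2^{-\Lambda}$.

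The sum of these bounds is less than $n^22^{-\Lambda}$. ■

## 6 Bounding the exceptional fraction

Whether a block is bad depends on the other blocks, whereas Lemma 6 needs a fixed family. We remove this dependence by first revealing a small random sample of the blocks.

**Lemma 7** *Let $a\le b\le h$, and define $t$ by $n^t=2^b(h+1)^{\log B}$. For every $Y\ge0$, the probability that the blocks bad at scale $b$ contain more than $Y$ leaves in total is at most*

$$n^{-C-1}\,2^{-(1-3\gamma)\kappa(t)Y}.$$

**Proof:** Note that $t\le c+1$. Write $\kappa=\kappa(t)$ and $m=\lfloor Y/\Lambda\rfloor+1$. We must bound the probability that at least $m$ blocks are bad.

Independently of the tree, declare each block *revealed* with probability $\gamma/4$. For a block $z$, consider the subtree of its ancestor at height $b$. Let $\mathcal D_z$ be the family of sets of size at most $\log B$ that occur in this subtree using no node of an unrevealed block. Then $|\mathcal D_z|\le n^t$. Say that $z$ is *caught* if it is lost, or if it is unrevealed and $\Sigma_z\subseteq\mathcal D_z$. Let $Z$ be the number of caught blocks.

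First fix the tree and a bad block $z$. Each $R\in\Sigma_z$ has occurrences in $k$ different side subtrees. Each occurrence meets at most one block, and these blocks are distinct. So $R\notin\mathcal D_z$ with probability at most $(1-\gamma/4)^k$. The probability that $z$ is not caught is therefore at most

$$\gamma/4+B^2(1-\gamma/4)^k\le\gamma/2.$$

Applying Markov's inequality to $m$ of the bad blocks, and then averaging over the tree, we get

$$\Pr[\text{at least $m$ bad blocks}]\le2\Pr[Z\ge(1-\gamma)m].\tag{5}$$

Next let $\theta=2^{(1-\gamma)\kappa\Lambda}$. We claim that $\mathbf E[\theta^Z]\le e^2$. Condition on the set of revealed blocks, on their contents, and on all labels and marks above the blocks. This fixes every $\mathcal D_z$. The unrevealed blocks that are not lost remain independent. By Lemma 6 and (4), each is caught with probability at most $n^22^{-\kappa\Lambda}\le1/(s\theta)$. Together they contribute a factor of at most $(1+1/s)^s\le e$ to the conditional expectation.

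It remains to treat the lost blocks of the uniform model, where $\theta\le2^\Lambda$. A mark at height $j>a$ accounts for at most $2^{j-a}$ lost blocks. By (1),

$$(2/U_j)\,\theta^{2^{j-a}}\le2(2/n)^{2^j-1}\le1/s.$$

The marks are independent, so they contribute another factor of at most $e$. This proves the claim.

By Markov's inequality, the right side of (5) is at most $2e^2\,2^{-(1-2\gamma)\kappa m\Lambda}$. Since $m\Lambda\ge\max(Y,\Lambda)$, this is at most $2e^2\,2^{-\gamma\kappa\Lambda}\,2^{-(1-3\gamma)\kappa Y}$. Now apply (4). ■

**Theorem 8** *Fix $c$ and $\gamma>0$. For every constant $C\ge2$ there is an SQ algorithm, with running time and cost $n^{O(\log C)}$, that outputs a decision tree of depth at most $d$ and has the following guarantee. For large $n$, for $\log^2n\le s\le n^c$, in each of the three models, and for every $0\le\epsilon\le1/2$,*

$$\Pr_T[\text{the output has error greater than }\epsilon]\le n^{-C}\,2^{-(1-\gamma)I(2\epsilon s)}.$$

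**Proof:** We show that **GrowCubes** satisfies the bound with $4\gamma$ in place of $\gamma$, which suffices. Let $N=2\epsilon s$.

Suppose that the unfinished blocks contain at most $N$ leaves. Keep the paths of $T$ that lead to finished blocks. In each finished block $z$, fix the irrelevant variables of $g_z$ arbitrarily, which leaves a tree for $g_z$ on its relevant variables. Replace every other subtree hanging from the kept paths by a majority leaf. (If no block is finished, use a single leaf.) All cubes of the resulting tree lie in $\mathcal F_3$, and its error is at most $N/(2s)=\epsilon$. So the output also has error at most $\epsilon$.

By Lemma 5, every block that is good at scale $h$ is finished. In the complete and uniform models, the theorem now follows from Lemma 7 with $b=h$ and $Y=N$.

In the balanced model we use two scales. Apply Lemma 7 first at scale $h$ with $Y=2^cN$. Here $\kappa(t)Y\ge\frac12N\log n\ge I(N)$. So, except with probability $n^{-C-1}2^{-(1-3\gamma)I(N)}$, the blocks bad at scale $h$ contain at most $2^cN$ leaves. Assume that this holds.

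Let $b$ be the least integer with $b\ge a$ and $2^b>2^cN$, or let $b=h$ if that integer exceeds $h$. Every node $w$ of height $b$ either is the root or has in its subtree a block that is good at scale $h$. By Lemma 5, $\rho_w\in\mathcal F_1$ in both cases. By Lemma 5 again, every block that is good at scale $b$ is finished.

Finally, apply Lemma 7 at scale $b$ with $Y=N$. Since $2^b=O(N+1)$, we now have $t\le\max(0,\log_nN)+o(1)$, uniformly in $\epsilon$. Thus $\kappa(t)N\ge(1-\gamma)I(N)$. The two failure probabilities sum to at most $n^{-C}2^{-(1-4\gamma)I(N)}$. ■

The queries can be simulated from uniform examples, with failure probability $\delta$, in time $n^{O(\log C)}\log(1/\delta)$. Taking $\delta=n^{-C-s}$ shows that, up to a factor of 2, the same bound holds over the joint choice of the tree and the examples.

## 7 Constructing hard trees

A function has *order at least $r$* if all its monomials have size at least $r$. Such functions are also called $(r-1)$-resilient. We show that random subtrees have large order as often as Theorem 8 allows.

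**Lemma 9** *For every $0<\gamma<1$ there is a $\delta>0$ with the following property. Let $v$ be a node of height $j$, let $L=2^j$, and let $1\le r\le\min(j,\delta\log n)$. In each model, given the labels above $v$ and that no node above $v$ is marked,*

$$\Pr[g_v\text{ has order at least }r]\ge n^{-2^r}\,2^{-(1+\gamma)I(L)}.$$

**Proof:** *Complete and uniform models.* Fix any function of $r$ specified variables outside $X_v$. Require the $i$th level under $v$ to be labeled with the $i$th variable, for $i\le r$. Require also that no node be marked and that the leaf signs follow the truth table of the function. This has probability at least

$$n^{-2^r}\,2^{-L}(1-1/n)^L.\tag{6}$$

Choosing the parity function proves the lemma.

For the balanced model, put $t=\log_nL$ and $\eta=\gamma2^{-c}\le\gamma\phi(t)$. It suffices to prove the bound $n^{-2^r-(\phi(t)+\eta)L}$.

*Balanced model with $t<1+\eta$.* Fix $r$ variables outside $X_v$. Put the first $r-1$ on the top $r-1$ levels, one per level. Put the last on all $L/2$ nodes of height 1, and let the nodes in between have any labels other than it. Choose the signs so that $g_v$ is the parity of the $r$ variables. This has probability at least $n^{-2^r-L/2}\,2^{-L}$, which is enough because $\phi(t)\ge\frac12-\frac\eta4$.

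*Balanced model with $t\ge1+\eta$.* Let $u=t-\eta$ and $b=\lfloor u\rfloor$. For each height from $b+2$ to $j$, fix one *level variable*. Fix also a pool $Q$ of $\lceil n^{u-b}/2\rceil$ further variables. All of these are distinct and lie outside $X_v$.

Let $E_0$ be the event that every node above height $b+1$ has its level variable and every node of height $b+1$ has a label in $Q$. The bottom $b$ levels are unconstrained. There are $L2^{-b-1}$ nodes of height $b+1$, and fewer than that above them. Hence

$$\Pr[E_0]\ge\big(n^{-1}\cdot n^{u-b-1}/2\big)^{L2^{-b-1}}\ge n^{-\phi(u)L}\,2^{-L}.$$

Condition on $E_0$. If $\delta\le1/2$, then $r\le j-b-1$. The top $r$ level variables, with values $y\in\{-1,1\}^r$, then select one of $2^r$ subtrees. The functions $g_y$ computed by these subtrees are independent and identically distributed, and their distribution is invariant under negation.

Call the list of coefficients on sets of size less than $r$ the *low part* of a function. Any monomial of $g_y$ lies on one path. If it has size less than $r$, it consists of fewer than $r$ level variables, at most one label from height $b+1$, and at most $b$ other variables. So the low part is supported on a fixed family of $O\big(n^u(eh/r)^r\big)$ sets. Each coefficient has at most $2s+1$ possible values. The number $\Gamma$ of possible low parts therefore satisfies

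$$2^r\log\Gamma=O\big(n^u(2eh/r)^r\log n\big)\le n^{u+\eta}=L,$$

once $\delta$ is small enough that $(2ec/\delta)^{\delta\log n}\le n^{\eta/2}$.

Some low part $\lambda$ has probability at least $1/\Gamma$, and $-\lambda$ has the same probability. So, with probability at least $\Gamma^{-2^r}\ge2^{-L}$, the low part of $g_y$ is $y_1\cdots y_r\,\lambda$ for every $y$.

Suppose that this happens, and let $|S|<r$. Split $S$ into its part $P$ among the top $r$ level variables and the rest $S'$. Since $P$ omits at least one of those variables,

$$\hat g_v(S)=\lambda(S')\;\mathbf E_y\Big[y_1\cdots y_r\prod_{i\in P}y_i\Big]=0.$$

Thus $g_v$ has order at least $r$ with probability at least $n^{-\phi(u)L}4^{-L}$. This is enough because $\phi(u)\le\phi(t)+\eta/4$. ■

## 8 Lower bounds on the exceptional fraction

**Theorem 10** *Fix $c$ and $\gamma>0$. Let $n$ be large, $\log^2n\le s\le n^c$ and $0\le\epsilon\le\frac12-\gamma$. The following hold in each of the three models.*

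*(a) For constant $A\ge1$, every SQ learner of cost $n^A$ has exceptional fraction at least*

$$n^{-2^{O(A)}}\,2^{-(1+\gamma)I(2\epsilon s)}.$$

*(b) There is a constant $\delta'>0$ such that, if $\epsilon s\ge n^\gamma$, every SQ learner of cost $n^{\delta'\log n}$ has exceptional fraction at least $2^{-(1+\gamma)I(2\epsilon s)}$.*

*The learner may be randomized and computationally unbounded, and may output any Boolean hypothesis.*

**Proof:** We may assume $\gamma<1/4$. It suffices to prove the bounds with $1+O(\gamma)$ in place of $1+\gamma$. Let $N=2\epsilon s$ and $r=\lceil3(2A+c+1)\rceil$. In part (b), take $A=\delta'\log n$, with $\delta'$ so small that $r\le\min(\delta,\gamma/2)\log n$ for the $\delta$ of Lemma 9.

Let $L$ be the least power of two with $L\ge2^r$ and $L>\gamma N/4$. Let $M=\max(1,\lceil(1+\gamma)N/L\rceil)$. Then

$$M\le9/\gamma,\qquad(1+\gamma)N\le ML\le(1+\tfrac32\gamma)N+2^r\le s.$$

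The last inequality uses $N\le(1-2\gamma)s$ and $2^r=o(s)$.

Fix distinct nodes $v_1,\dots,v_M$ of height $\log L$. Let $E$ be the event that no node above them is marked and that every $g_{v_i}$ has order at least $r$. Since $L>\gamma N/4$, we have $\phi(\log_nL)\le\phi(\log_nN)+o(1)$. Hence $M\,I(L)\le(1+3\gamma)I(N)+2^r\log n$ in each model, and Lemma 9 gives

$$\Pr[E]\ge\tfrac12\,n^{-(M+2)2^r}\,2^{-(1+6\gamma)I(N)}.\tag{7}$$

This has the form required in (a). In (b) we have $2^r\log n=o(N)$, so the leading factors are absorbed into the last one. It remains to show that, given $E$, the learner misses the target with probability at least $1/2$. We adapt the argument for parities [11, 3].

Condition on $E$ and on everything outside the $M$ subtrees. The distribution of $g_{v_i}$ is invariant under permutations of the variables outside $X_{v_i}$. This function has at most $s^2$ monomials, with sizes between $r$ and $h$. So any fixed set is a monomial with probability at most $s^2/\binom{n-h}{r}\le n^{2c-2r/3}$. By Cauchy–Schwarz and Parseval, every fixed function $q$ with $|q|\le1$ satisfies

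$$\mathbf E\,|\langle q,g_{v_i}\rangle|\le\Big(\sum_S\hat q(S)^2\,\Pr[S\text{ is a monomial of }g_{v_i}]\Big)^{1/2}\le n^{c-r/3}\le n^{-2A-1}.\tag{8}$$

Let $f_0$ equal $0$ on the inputs that reach some $v_i$, and equal $f$ elsewhere. Write a query as $\psi(x,y)=\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Our oracle gives the *default answer* $\mathbf E_x[\psi_0+f_0\psi_1]$ whenever that answer is valid, and gives the true value otherwise. The true value differs from the default by

$$\frac Ls\sum_{i=1}^M\big\langle(\psi_1)_{\rho_{v_i}},\,g_{v_i}\big\rangle.$$

Fix the learner's coins and run it on default answers. Its queries and its hypothesis $H$ then do not depend on the $M$ subtrees. By (8) and Markov's inequality, all the default answers are valid except with probability $n^A\cdot n^A\cdot n^{-2A-1}=1/n$.

Let $\sigma$ be the average of $\langle H_{\rho_{v_i}},g_{v_i}\rangle$ over $i$. By (8), $\sigma<\gamma/2$ with probability $1-o(1)$. In that case the error of $H$ is at least

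$$\frac{ML}{2s}(1-\sigma)>\epsilon.\tag{9}$$

So, given $E$, the learner has error greater than $\epsilon$ with probability $1-o(1)$ over the tree and the coins. By Markov's inequality, it misses the target with conditional probability $1-o(1)$. ■

In the complete and uniform models, (6) lets us plant any junta at the same price as a parity. This removes the restriction to statistical queries, given a constant-arity, non-uniform version of the junta assumption suggested in [4].

**Assumption 11** For all constants $A$ and $\alpha>0$ there is a Boolean function $p$ on a constant number $r$ of bits with the following property for all large $n$. Let $i_1,\dots,i_r$ be random distinct indices. No circuit of size $n^A$, given uniform examples of $p(x_{i_1},\dots,x_{i_r})$, outputs with probability at least $\alpha$ a circuit whose correlation with that function is at least $\alpha$.

**Theorem 12** *Suppose that Assumption 11 holds, and let $s,\epsilon,\gamma$ be as in Theorem 10. In the complete and uniform models, every polynomial time algorithm that learns from uniform examples and outputs a circuit has exceptional fraction at least $n^{-O(1)}2^{-(1+\gamma)2\epsilon s}$.*

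**Proof:** As before, assume $\gamma<1/4$ and rescale $\gamma$ at the end. Take $p$ from Assumption 11, with $\alpha=\gamma/27$ and with $A$ large in terms of $c$ and the learner's running time. Define $L$, $M$ and $v_1,\dots,v_M$ as in the previous proof, using the arity $r$ of $p$. Let $\pi$ be the quantity in (6). We show that the exceptional fraction is at least $\pi^M/8$, which suffices by the calculation in (7). Suppose that it is smaller.

Given examples of the junta, draw the part of a tree outside the $M$ subtrees, conditioned on having no mark above any $v_i$. Let $f$ equal the junta on the inputs that reach some $v_i$, and follow the drawn tree elsewhere. We can turn examples of the junta into examples of $f$.

Fix the hidden indices. With probability $1-o(1)$ they avoid every $X_{v_i}$. Whenever they do, the model completes the outside part to a tree computing $f$ with probability at least $\pi^M$, by (6). The event on which we conditioned has probability at least $1/2$. So the probability that the indices avoid every $X_{v_i}$ and the learner misses $f$ is less than $1/4$.

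The learner therefore returns some $H$ with error at most $\epsilon$ with probability at least $1/3$. By (9), some $H_{\rho_{v_i}}$ then has correlation at least $\gamma/2$ with the junta. Returning this restriction for a random $i$ succeeds with probability at least $1/(3M)\ge\alpha$. Fixing the random choices by averaging gives a circuit that contradicts Assumption 11. ■

## 9 Conclusions and future work

We have found the optimal exceptional fraction for efficient SQ learners in the three models of [9], from exact learning up to any constant error below $1/2$. Some questions remain.

- Does the rate $\phi$ in the balanced model hold for all polynomial time algorithms under a standard assumption? The last construction in Lemma 9 does not obviously give a reduction from juntas.
- When $\epsilon s\ge n^{\Omega(1)}$, the rate does not improve up to cost $n^{\delta'\log n}$, apart from the factor $1\pm\gamma$. With cost $n^{O(\log n)}$ no tree need be missed. What happens in between?
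- What is the exact constant in the factor $n^{-2^{\Theta(A)}}$?

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $F$ be the linear combination. We use induction on the number of variables, the case of no variables being trivial. Choose a variable $x$, and let $F_+$ and $F_-$ be the two restrictions of $F$.

Suppose that one of $F_+$, $F_-$ and $F_+-F_-$ is zero. Then $(F_++F_-)/2$ is a nonzero combination of at most $m$ cubes on fewer variables. Its monomials are monomials of $F$, so the claim follows by induction.

Otherwise, let $m_+$, $m_-$ and $m_0$ count the cubes that set $x=1$, set $x=-1$ and leave $x$ free. The three functions are combinations of $m_++m_0$, $m_-+m_0$ and $m_++m_-$ cubes respectively. One of these numbers is at most $2m/3$. By induction, the corresponding function has a monomial $S$ of size at most $\log_{3/2}m-1$. Then $S$ or $S\cup\{x\}$ is a monomial of $F$. ■

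**Proof of Lemma 2.** Let the tree compute $g$, and let $Q$ be the set of variables that label more than one node. For a node $v$ with label $x_v\notin Q$, let $J_v$ be the indicator of the literals outside $Q$ on the path to $v$. For any node $y$, let $\bar g_y(x_Q)$ be the average of $g_y$ over the variables outside $Q$. Telescoping these averages along the path of an input gives

$$g=\bar g_{\mathrm{root}}(x_Q)+\sum_{v:\ x_v\notin Q}c_v(x_Q)\,x_v\,J_v .$$

Here $c_v$ is half the difference of the averages at the two children of $v$, multiplied by the indicator of the $Q$-literals above $v$.

The $Q$-literals on the path to a leaf are determined by the last edge of that path that leaves a $Q$-labeled node, if there is one. There are at most $8B$ such edges. So $\bar g_{\mathrm{root}}$, each $c_v$, and their discrete derivatives are all combinations of at most $m=8B+1$ cubes.

The monomials of $c_vx_vJ_v$ are exactly the sets $U\cup\{x_v\}\cup P$, where $U$ is a monomial of $c_v$ and $P$ is any subset of $X_v\setminus Q$. Such a set determines $v$, as the lowest node whose label is in the set and outside $Q$. So different terms of the sum never cancel.

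Now let $x$ be relevant.

- If $x\notin Q$, then $x\in X_v\cup\{x_v\}$ for some $v$ with $c_v\ne0$. By Lemma 1, $c_v$ has a monomial $U$ of size at most $\log_{3/2}m$. Then $U\cup\{x_v,x\}$ is a monomial of $g$.
- If $x\in Q$, then $\bar g_{\mathrm{root}}$ or some $c_v$ depends on $x$. Applying Lemma 1 to its derivative in $x$ shows that this function has a monomial $U\ni x$ of size at most $\log_{3/2}m+1$. Then $U$ or $U\cup\{x_v\}$, respectively, is a monomial of $g$.

In both cases $x$ lies in a monomial of size at most $\log_{3/2}(8B+1)+2\le2\log B+8$. ■
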